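# Zero Padding Gives Batch Normalization an Edge of Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2019) showed that fully-connected batch-normalized networks have no edge of chaos: at the symmetric fixed point of the mean field dynamics, gradients explode exponentially for every nonlinearity. We prove that this conclusion fails for zero-padded convolutional networks, with i.i.d. Gaussian weights, standard batchnorm and no skip connections. For linear activations we find the whole phase diagram: a unique critical value of the batchnorm shift separates exploding from vanishing gradients, for every input batch. For tanh, GELU and similar activations with a small fixed gain, there is a shift at which mean field gradients are bounded at all depths and decay at most polynomially, again for every input. For ReLU we prove an ordered phase at every finite width, and the existence of an exactly critical fixed point on images of side at least 28. The main tool is that the covariance map of batchnorm, after a scalar rescaling, preserves the positive semidefinite order.

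## 1 Introduction

A deep random network without normalization typically has an ordered phase, where gradients vanish exponentially, and a chaotic phase, where they explode (Poole et al., 2016; Schoenholz et al., 2017). The boundary between them is the *edge of chaos*. Initializing there is one of the ingredients that allowed plain networks with 10,000 layers to be trained (Xiao et al., 2018).

Batch normalization (Ioffe & Szegedy, 2015) appears to remove this option. Yang et al. (2019) proved that at the permutation-symmetric fixed point of a fully-connected batchnorm network with batch size $B$, squared gradients grow by a factor of at least $(B-2)/(B-3)$ per layer. No nonlinearity, gain $\gamma$ or shift $\beta$ avoids this. They left the architectures used in practice to future work, while reporting that a positive initial shift speeds up the training of VGG19. We ask whether the obstruction survives in such a convolutional network.

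The answer depends on the padding. An ordinary network owes its ordered phase to the bias, which supplies variance that does not depend on the input. Batchnorm subtracts the bias, and it also subtracts any constant offset in the preceding activations, *provided the linear layer maps constants to constants*. Fully-connected layers and circular convolutions do so. A zero-padded convolution instead turns a constant image into a pattern along the border. This pattern survives centering and takes over the role of the bias, with a strength set by $\beta$.

**Our Contributions.** For zero-padded convolutional batchnorm networks we prove the following.

- With linear activations there is a sharp order-to-chaos transition. The critical shift depends only on the image size (Theorem 3.3).
- With smooth nonlinear activations there is a curve of critical initializations $(\gamma,\beta)$. On it, the squared gradient from layer $L$ to layer $l$ lies between $c(l/L)^{1+\eta}$ and $C$ (Theorem 3.4). No hyperparameter depends on the depth or on the data.
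- Every Lipschitz activation with a large enough offset is ordered, at every finite width (Theorem 3.5). ReLU networks have a permutation-symmetric fixed point with gradient rate exactly 1 (Theorem 3.6).

We assume neither convergence to a fixed point nor gradient independence. Theorems 3.3–3.5 hold for every input batch.

## 2 Related Work

We use the mean field formalism of Yang et al. (2019), including their Laplace representation of batchnorm. They proved global convergence for the identity activation by diagonalizing all layers simultaneously, which convolutions do not permit. They also observed experimentally a critical point when the constant $\epsilon$ in the denominator of batchnorm is large. We take $\epsilon=0$, so normalization is exact.

The closest positive result is that of Meterez et al. (2024), who bound the expected logarithm of the gradient norm independently of depth, at finite width. Their theorem requires linear activations, orthogonal weights, batch size equal to width, and no mean subtraction. They treat nonlinear activations experimentally, with gains tuned toward zero across layers. Soleymani et al. (2026) construct batchnorm networks with exponentially large Lipschitz constants. Daneshmand et al. (2021) and Joudaki et al. (2023) study forward propagation at finite width. Labatie (2019) and Wei et al. (2019) analyze batchnorm in convolutional networks. We know of no earlier proof of an edge of chaos under exact batch normalization.

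Zero padding is known to leak position information and to create border artifacts (Islam et al., 2020; Alsallakh et al., 2021). Jacot et al. (2019) analyze such artifacts at infinite width, and use the Poincaré inequality to link centering with chaos. The fact that padded shifts generate all matrix units also appears in arXiv:2612.39034. Our convergence argument follows the projective-metric method of Birkhoff (1957); see Lemmens & Nussbaum (2012).

## 3 Theory

Consider $B\ge2$ images on the grid $\Omega=[m]^2$, with $m\ge3$. A channel is a vector in $\mathbb R^B\otimes\mathbb R^\Omega=\mathbb R^n$, where $n=Bm^2$. For $\delta\in\{-1,0,1\}^2$, the zero-padded shift is $(S_\delta x)(i,p)=x(i,p+\delta)$, read as $0$ if $p+\delta\notin\Omega$. Let $G=I-\frac1n\mathbf 1\mathbf 1^T$. The network is

$$h^l_\alpha=\frac1{\sqrt{9N_{l-1}}}\sum_{\alpha',\delta}W^l_{\alpha\alpha'\delta}\,GS_\delta x^{l-1}_{\alpha'},\qquad x^l_\alpha=\phi\big(u(h^l_\alpha)\big),\qquad u(h)=\frac{\sqrt n\,h}{|h|}.$$

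Here $\alpha\in[N_l]$ indexes channels and the weights are i.i.d. standard Gaussians. As usual, batch statistics are taken over samples and pixels. The gain and shift are absorbed into $\phi(u)=f(\gamma u+\beta)$, where $f$ is the activation. The input is any nonzero batch, scaled so that $K^0=N_0^{-1}\sum_\alpha x^0_\alpha x_\alpha^{0T}$ has trace $n$.

**Mean field dynamics.** Define the matrix operators
$$\mathcal A\{K\}=\tfrac19\sum_\delta S_\delta KS_\delta^T,\qquad \mathcal C\{K\}=G\,\mathcal A\{K\}\,G.$$
For $h\sim\mathcal N(0,\Sigma)$, write $u=u(h)$, $P_h=I-hh^T/|h|^2$ and $J=\sqrt n\,|h|^{-1}\operatorname{diag}(\phi'(u))P_h$. Set

$$\Phi(\Sigma)=\mathcal C\{\mathbb E\,\phi(u)\phi(u)^T\},\qquad T_\Sigma\{\Lambda\}=\mathcal C\{\mathbb E\,J\Lambda J^T\}.$$

The forward dynamics are $\Sigma^1=\mathcal C\{K^0\}$ and $\Sigma^{l+1}=\Phi(\Sigma^l)$. Perturbations propagate by $T_l=T_{\Sigma^l}$, and gradient covariances backpropagate by its adjoint.

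The space $V=\mathbf 1^\perp$ splits as $V_0\oplus V_1$. The part $V_0=\mathbf 1_B\otimes\mathbf 1_\Omega^\perp$ holds patterns common to all samples, and $V_1=\mathbf 1_B^\perp\otimes\mathbb R^\Omega$ holds differences between samples. Let $P_0,P_1$ be the orthogonal projections. We call a covariance *collapsed* if it is supported on $V_0$. We measure gradients by

$$g_{l,L}=\operatorname{tr}\,T_{L-1}\circ\cdots\circ T_l\{G\},\qquad g^\perp_{l,L}=\operatorname{tr}\big(P_1\,T_{L-1}\circ\cdots\circ T_l\{G\}\big).$$

By Lemma B.3, $g_{l,L}$ is the limit of $N^{-1}\|\partial h^L/\partial h^l\|_F^2$ as the width $N\to\infty$. The smaller quantity $g^\perp_{l,L}$ counts only the response that distinguishes samples from one another.

### 3.1 Circular Padding

With circular padding, the argument of Yang et al. carries over once their Gegenbauer identity is read as the spectral gap of the sphere.

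**Proposition 3.1.** *Replace the $S_\delta$ by cyclic shifts. Let $\phi$ be Lipschitz, and suppose that every $\Sigma^l$ has rank at least 3, so that $T_l$ is finite. If $\phi-\phi(0)$ is odd, or if $\Sigma^1$ is invariant under sample permutations and cyclic shifts, then*
$$T_{L-1}\circ\cdots\circ T_1\{\Sigma^1\}\succeq\Big(\frac{n-2}{n-3}\Big)^{L-1}\Sigma^L .$$

If $\phi$ is strictly monotone on $[-\sqrt n,\sqrt n]$, or is a ReLU with $\beta\ge0$, then $\operatorname{tr}\Sigma^L$ is bounded below, so gradients explode. From now on the padding is zero.

### 3.2 The Phase Diagram

Take the linear activation $\phi(u)=u+b$, so that $b=\beta/\gamma$. Then
$$\Phi(\Sigma)=b^2Q+\mathcal C\{\mathbb E\,uu^T\},\qquad Q=\mathcal C\{\mathbf 1\mathbf 1^T\}.$$
The matrix $Q$ is the border pattern. It vanishes under circular padding.

**Theoretical tools.** The map $\Sigma\mapsto\mathbb E\,uu^T$ has constant trace, so it cannot preserve the semidefinite order. A particular scalar factor repairs this. Let
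$$\kappa(\Sigma)=\mathbb E\,\frac n{|h|^2},\qquad \mathcal R(\Sigma)=\frac{\mathbb E\,uu^T}{\kappa(\Sigma)}.$$

**Theorem 3.2 (Batchnorm is monotone up to scale).** *Let $0\preceq X\preceq Y$, with $X\neq Y$ and $\operatorname{rank}X\ge3$. Then $\kappa(Y)<\kappa(X)$, and $\mathcal R(Y)\succeq(1+c)\mathcal R(X)$ for some $c>0$.*

Thus $\Phi/\kappa$ is order-preserving and homogeneous of degree one. This gives global control of the dynamics.

**Theorem 3.3 (Order-to-chaos transition).** *There is $b_c\in\big(0,\,3m/\sqrt{2(m-2)}\big)$, depending only on $m$, such that for $\phi(u)=u+b$ and every input batch:*

1. *If $0\le b<b_c$, then $\liminf_{L\to\infty}g_{1,L}^{1/L}>1$.*
2. *If $b=b_c$, then for every $\eta>0$ there are $c,C>0$ with $c\,(l/L)^{1+\eta}\le g^\perp_{l,L}\le g_{l,L}\le C$ for all $1\le l\le L$.*
3. *If $b>b_c$, then $g_{l,L}\le C\chi(b)^{L-l}$ for all $1\le l\le L$, where $\chi(b)<1$.*

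*The constants $c,C$ do not depend on the input. For every $b>0$ the sequence $\Sigma^l$ converges. Its limit is collapsed if and only if $b\ge b_c$ or all input samples are identical.*

### 3.3 Nonlinear Activations

Our main result is that the critical point persists under a fixed nonlinearity. It applies to tanh, GELU, SiLU and sin.

**Theorem 3.4 (Batchnorm has an edge of chaos).** *Let $f$ be $C^6$ near $0$, with $f(0)=0\ne f'(0)$, and let $\eta>0$. There is $\gamma_0=\gamma_0(f,\eta,B,m)>0$ with the following property. For each $\gamma\in(0,\gamma_0)$ there are a shift $\beta_c(\gamma)$, a collapsed fixed point $\Sigma^*$ and constants $c,C>0$ such that, for $\phi(u)=f(\gamma u+\beta_c(\gamma))$, every input batch and all $1\le l\le L$,*
$$c\,(l/L)^{1+\eta}\le g^\perp_{l,L}\le g_{l,L}\le C,\qquad\|\Sigma^l-\Sigma^*\|\le C/l .$$
*Moreover, $\beta_c(\gamma)/\gamma\to b_c$ as $\gamma\to0$.*

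Both exponential obstacles to depth are therefore absent. As at the edge of chaos of an unnormalized network, the samples approach a common pattern, while perturbations that separate them lose only a polynomial factor.

The last two results need neither smoothness nor a small gain.

**Theorem 3.5 (An ordered phase at every width).** *Let $\phi$ be Lipschitz and nonconstant, and suppose that $\vartheta=\dfrac{|\phi(0)|\sqrt{m-2}}{3m\operatorname{Lip}\phi}>1$. For every input and all finite widths,*
$$\mathbb E\,N_L^{-1}\|\partial x^L/\partial x^1\|_F^2\le n\,\big(2(\vartheta-1)^2\big)^{-(L-1)}.$$

At kinks, $\phi'$ may be given any value bounded by $\operatorname{Lip}\phi$. The factor per layer is at most $1/2$ for ReLU with $\beta/\gamma\ge6m/\sqrt{m-2}$. The same holds for the logistic sigmoid with $\beta=0$ and $\gamma\le\sqrt{m-2}/(3m)$, although that network explodes under circular padding.

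Following Yang et al., call the spectral radius of $T_\Sigma$ the *gradient rate* of a fixed point $\Sigma$.

**Theorem 3.6 (A critical ReLU fixed point).** *Let $m\ge28$ and $\phi(u)=\max(u+\beta,0)$. For some $\beta\in(0,\,6m/\sqrt{m-2})$ there is a collapsed, hence permutation-symmetric, fixed point with gradient rate exactly 1.*

We do not prove that this ReLU fixed point is attracting.

## 4 Conclusion

Whether batchnorm forces gradients to explode depends on how the linear layers treat constants. Zero padding restores the ordered phase and the edge of chaos, and the shift $\beta$ selects between them.

Our results concern initialization. Apart from Theorem 3.5, they take the width to infinity before the depth. The threshold $\gamma_0$ is not explicit, and we report no training experiments. The main remaining question is whether the critical ReLU fixed point attracts every input.

## Appendix A. Notations and a Guide to the Appendix

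For matrices, $\|\cdot\|$ is the Frobenius norm and $\lambda_k$ is the $k$th largest eigenvalue. We write $Z_{jk}=P_jZP_k$ for $j,k\in\{0,1\}$. The set $\mathcal X$ consists of the positive semidefinite (PSD) matrices supported on $V$ with rank at least 3. Positive constants $c,C$ may change from line to line but never depend on the layer. We put $\kappa_l=\kappa(\Sigma^l)$. Each $T_\Sigma$ preserves the order $\preceq$.

Appendix B collects tools. Appendices C and D prove Theorem 3.3 except for part 2, together with Proposition 3.1 and Theorem 3.5. Appendix E proves part 2 and Theorem 3.4. Appendix F treats ReLU.

## Appendix B. Techniques

### B.1 Zero-Padded Convolutions

Let $A$ be the $\Omega\times\Omega$ matrix with $A_{pq}=1/9$ if $|p-q|_\infty\le1$, and $0$ otherwise. It is symmetric and primitive, with Perron eigenvalue
$$\rho=\Big(\tfrac13+\tfrac23\cos\tfrac\pi{m+1}\Big)^2<1.$$
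Let $w>0$ be its unit Perron vector.

**Lemma B.1.**

(a) *$\mathcal A$ is self-adjoint with norm $\rho$. Its $\rho$-eigenspace is $\{a\otimes\operatorname{diag}w:a\in\mathbb R^{B\times B}\}$, and all other eigenvalues have smaller modulus.*

(b) *If $0\ne K\succeq0$, then $\mathcal C\{K\}\in\mathcal X$.*

(c) *The subspaces invariant under all $S_\delta$ are those of the form $U\otimes\mathbb R^\Omega$.*

(d) *$\lambda_4(Q)\ge B(m-2)/9$.*

*Proof.* (a) Fix samples $i,j$ and a displacement $v$. On the entries $K((i,p),(j,p+v))$, the operator acts by the principal submatrix of $A$ indexed by $\Omega\cap(\Omega-v)$. This submatrix is proper unless $v=0$. Apply the Perron–Frobenius theorem.

(b) It suffices to take $K=xx^T$. Choose a sample on which $x\ne0$, and let $p$ be the lexicographically last pixel in its support. At least four offsets satisfy $p-\delta\in\Omega$. For each of them, the last nonzero pixel of $S_\delta x$ in that sample is $p-\delta$. These vectors are therefore independent, and $G$ removes at most one dimension.

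(c) In one dimension, the $(m-1)$th power of the truncated shift is a corner matrix unit. Multiplying on both sides by powers of the transposed shift gives every matrix unit. Hence the $S_\delta$ generate $I_B\otimes\mathbb R^{\Omega\times\Omega}$.

(d) We have $\mathcal A\{\mathbf 1\mathbf 1^T\}=\frac19\mathbf 1_B\mathbf 1_B^T\otimes Q_1\otimes Q_1$, where $Q_1$ is the sum of the outer squares of $\mathbf 1$, $\mathbf 1-e_1$ and $\mathbf 1-e_m$ in $\mathbb R^m$. The nonzero eigenvalues of $Q_1$ are $1$ and the roots $\mu_+>\mu_-$ of $\mu^2-(3m-3)\mu+(m-2)$. So $Q_1\otimes Q_1$ has five eigenvalues that are at least $m-2$: namely $\mu_+^2$, then $\mu_+$ twice, and $\mu_+\mu_-$ twice. Cauchy interlacing finishes the proof. ∎

Part (a) and the identity $\mathbb E[1/\chi_4^2]=1/2$ give

$$\|T_\Sigma\{\Lambda\}\|\le\rho\,\kappa(\Sigma)\sup|\phi'|^2\,\|\Lambda\|,\qquad\kappa(\Sigma)\le\frac n{2\lambda_4(\Sigma)}.\tag{1}$$

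Suppose the vector $\phi(u(h))$ is never zero. Then by (b), all orbits stay in one compact subset $\{\mathcal C\{K\}:K\succeq0,\ c\le\operatorname{tr}K\le C\}$ of $\mathcal X$. We use this throughout.

### B.2 Regularity and the Wide Limit

**Lemma B.2.** *$\Phi$ and $T$ are jointly continuous in $(\phi,\Sigma)\in C^1[-\sqrt n,\sqrt n]\times\mathcal X$. For $\phi\in C^6$, near a matrix of rank at least 7, $\Phi$ is $C^3$ and $T$ is $C^2$ along segments of PSD matrices. Their derivatives are multilinear maps, jointly continuous in $\phi\in C^6$ and $\Sigma$.*

*Proof.* The moment $\mathbb E|h|^{-q}$ is locally bounded where $\operatorname{rank}\Sigma>q$. Coupling $h=\Sigma^{1/2}z$ and using uniform integrability gives the first claim.

For the second, replace $|h|$ by $(|h|^2+\varepsilon)^{1/2}$, and repeatedly apply the Gaussian interpolation formula
$$\tfrac d{ds}\mathbb E_{\Sigma+sZ}F=\tfrac12\mathbb E_{\Sigma+sZ}\langle\nabla^2F,Z\rangle.$$
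Uniformly in $\varepsilon$, the $k$th derivatives of $\phi(u)\phi(u)^T$ are $O(|h|^{-k})$ for $k\le6$. Those of $J\otimes J$ are $O(|h|^{-k-2})$ for $k\le4$. Since $\mathbb E|h|^{-13/2}$ is locally bounded, we may let $\varepsilon\to0$, and the limits are continuous. ∎

**Lemma B.3.** *Let $\phi\in C^1$, with $\phi(u(h))$ never the zero vector, and let all hidden widths equal $N$. Then $N^{-1}\|\partial h^L/\partial h^l\|_F^2\to g_{l,L}$ in probability. The same holds for $g^\perp_{l,L}$ with $P_1h^L$ in place of $h^L$.*

*Proof.* Perturb the $h^l_\alpha$ in directions $k^l_\alpha\sim\mathcal N(0,G)$, independent of each other and of the network. Let $k^j_\alpha$ be the resulting derivative of $h^j_\alpha$. Given the earlier layers, the pairs $(h^{j+1}_\alpha,k^{j+1}_\alpha)$ are i.i.d. centered Gaussians. Their covariance is $\mathcal C$ applied blockwise to the empirical second moments of $(x^j_\alpha,Jk^j_\alpha)$.

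The conditional covariance of $h^j_\alpha$ lies in a compact subset of $\mathcal X$. By Hölder's inequality, the summands in those empirical moments have locally bounded moments of order $5/4$. The law of large numbers and induction then show that the conditional covariance of $(h^j_\alpha,k^j_\alpha)$ converges in probability to $\Sigma^j\oplus T_{j-1}\circ\cdots\circ T_l\{G\}$. The off-diagonal block stays zero because $\mathbb E\,\phi(u)(Jk)^T=0$ when $k$ is centered and independent of $h$.

Hence $N^{-1}\sum_\alpha|k^L_\alpha|^2\to g_{l,L}$. Given the weights, this is a nonnegative Gaussian quadratic form with mean $N^{-1}\|\partial h^L/\partial h^l\|_F^2$. Its second moment is at most three times its squared mean. By the Paley–Zygmund inequality these means are tight, and uniform integrability shows that they have the same limit. ∎

### B.3 The Laplace Method

For $X\in\mathcal X$, put $R_t=R_t(X)=(I+2tX)^{-1}$. Let $\langle\cdot\rangle_X$ denote the average over $t>0$ with density proportional to $(\det R_t)^{1/2}$. Writing $|h|^{-2}=\int_0^\infty e^{-t|h|^2}dt$ gives

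$$\kappa(X)=n\int_0^\infty(\det R_t)^{1/2}\,dt,\qquad\mathcal R(X)=\langle XR_t\rangle_X.\tag{2}$$

*Proof of Theorem 3.2.* The first formula gives $\kappa(Y)<\kappa(X)$. Since $XR_t=(I-R_t)/2t$, we have $YR_t(Y)\succeq XR_t(X)$, and the two sides differ. Therefore
$$\frac d{dt}\log\frac{\det R_t(Y)}{\det R_t(X)}=-2\operatorname{tr}\big(YR_t(Y)-XR_t(X)\big)<0 .$$
So the density of $\langle\cdot\rangle_Y$ with respect to $\langle\cdot\rangle_X$ is strictly decreasing. For each eigenvalue $\lambda>0$ of $X$, the function $\lambda/(1+2t\lambda)$ is strictly decreasing too. By Chebyshev's association inequality, its $Y$-average strictly exceeds its $X$-average. Thus
$$\mathcal R(Y)\succeq\langle XR_t(X)\rangle_Y\succeq(1+c)\,\mathcal R(X).\qquad∎$$

## Appendix C. Forward Dynamics

In this section $\phi(u)=u+b$ with $b>0$. Define
$$\Psi_b(X)=\frac{\Phi(X)}{\kappa(X)}=\frac{b^2Q}{\kappa(X)}+\mathcal C\{\mathcal R(X)\}.$$
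This map is homogeneous of degree one. By Theorem 3.2, for $X,Y\in\mathcal X$,

$$X\preceq Y,\ X\ne Y\quad\Longrightarrow\quad\Psi_b(Y)\succeq(1+c)\Psi_b(X)\ \text{ for some }c>0.\tag{3}$$

### C.1 Global Convergence

For a subspace $U\ni\mathbf 1_B$ of $\mathbb R^B$, put $V_U=(U\otimes\mathbb R^\Omega)\cap V$.

**Lemma C.1.** *(a) Let $X\in\mathcal X$, and let $V_U$ be the smallest such space containing the range of $X$. Then $\Phi^l(X)$ has range $V_U$ for all $l\ge n$.*

*(b) If $\bar\Sigma$ is a fixed point and $X$ has the same range, then $\Phi^l(X)\to\bar\Sigma$.*

*Proof.* (a) The space $E_l=\operatorname{range}\Phi^l(X)+\mathbb R\mathbf 1$ is the range of $b^2\mathbf 1\mathbf 1^T+\mathbb E\,uu^T$ at step $l$. Hence $E_{l+1}=\sum_\delta S_\delta E_l\supseteq E_l$. This chain stabilizes within $n$ steps, and Lemma B.1(c) applies.

(b) Let $s_1\bar\Sigma\preceq X\preceq s_2\bar\Sigma$ with optimal constants. Then $d_H(X)=\log(s_2/s_1)$ is Hilbert's projective distance from $X$ to $\bar\Sigma$. Since $\Psi_b(\bar\Sigma)$ is a multiple of $\bar\Sigma$, (3) gives $d_H(\Phi(X))<d_H(X)$ unless $d_H(X)=0$.

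The orbit therefore stays in a compact set on which $d_H$ is continuous. Any limit point $Y$ satisfies $d_H(\Phi(Y))=d_H(Y)$, so it is a multiple of $\bar\Sigma$. As $\Phi$ is scale invariant, the orbit converges to $\bar\Sigma$. ∎

Apply Brouwer's theorem to the set of matrices $b^2Q+\mathcal C\{K\}$, where $K\succeq0$ is collapsed and has trace $n$. It gives a collapsed fixed point $\Sigma^*_b$. By Lemma C.1, this point has range $V_0$ and attracts every collapsed orbit, so it is unique. Define
$$r(b)=1/\kappa(\Sigma_b^*),\qquad\chi(b)=\rho/r(b),$$
so that $\Psi_b(\Sigma_b^*)=r(b)\Sigma^*_b$. A collapsed channel consists of $B$ copies of one image, so $\chi$ does not depend on $B$.

### C.2 The Critical Shift

**Lemma C.2.** *The function $\chi$ is continuous and strictly decreasing. It equals 1 at a unique point $b_c\in\big(0,\,3m/\sqrt{2(m-2)}\big)$.*

*Proof.* Suppose $X$ has range $V_0$ and $\Psi_b(X)\succeq\lambda X$. Iterating, and comparing $X$ with multiples of $\Sigma_b^*$, gives $r(b)\ge\lambda$. The same holds with both inequalities reversed.

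For $b<b'$ we have $\Psi_b\preceq\Psi_{b'}\preceq(b'/b)^2\Psi_b$. So $r(b)\le r(b')\le(b'/b)^2r(b)$, which gives continuity. The matrix $Y=\Psi_{b'}(\Sigma^*_b)$ dominates $r(b)\Sigma_b^*$ and differs from it. By (3), $\Psi_{b'}(Y)\succeq(1+c)r(b)Y$, so $r(b')>r(b)$.

Since $\Sigma_b^*\succeq b^2Q$, inequality (1) and Lemma B.1(d) give $\chi(b)<9m^2/\big(2(m-2)b^2\big)$.

For $b\le1$, the fixed points lie in a compact subset of $\mathcal X$. On this set, (2) gives $\|\mathcal R(X)\|\le(1-c)\|X\|$. The fixed point equation now yields
$$\|\Sigma^*_b\|\le b^2\|Q\|+\chi(b)(1-c)\|\Sigma_b^*\|.$$
Hence $\chi(b)>1$ for small $b$. ∎

### C.3 Limit Points

**Lemma C.3.** *Uniformly in the input, $\prod_{j=l}^{L-1}\rho\kappa_j\le C\chi(b)^{L-l}$. If $b\ge b_c$, then $\Sigma^l\to\Sigma^*_b$.*

*Proof.* For $l\ge2$ we have $\Sigma^l\succeq b^2Q$, and the $\kappa_j$ are bounded above and below. So $\Sigma^{l+n}\succeq c\Psi_b^n(Q)\succeq c\Sigma^*_b$, by Lemma C.1(a). For $l\ge n+2$, homogeneity and monotonicity then give
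$$\Sigma^L=\Big(\prod_{j=l}^{L-1}\kappa_j\Big)\Psi_b^{L-l}(\Sigma^l)\succeq c\Big(\prod_{j=l}^{L-1}\kappa_j\Big)r(b)^{L-l}\,\Sigma^*_b .$$
The left side is bounded, which proves the first claim. Earlier layers only affect $C$.

Now let $b\ge b_c$. Put $\Theta=P_1(I_B\otimes\operatorname{diag}w)$ and $\sigma_l=\operatorname{tr}\Theta\Sigma^l$. We have $\mathcal A\{\Theta\}=\rho\Theta$, $\Theta Q=0$ and $cP_1\preceq\Theta\preceq P_1$. By (2), $\mathcal R(\Sigma^l)\preceq\Sigma^l-c(\Sigma^l)^2$. Also $\operatorname{tr}\Theta(\Sigma^l)^2\ge c\|\Sigma^l_{11}\|^2\ge c\sigma_l^2$. Hence
$$\sigma_{l+1}\le\rho\kappa_l\,\sigma_l(1-c\sigma_l),\qquad\text{and so}\qquad\sigma_L\le C\exp\Big(-c\sum_{l<L}\sigma_l\Big).$$
Whether or not the series converges, $\sigma_l\to0$.

The set of limit points of the orbit is therefore collapsed. It is compact and is mapped onto itself by $\Phi$, so its elements have range $V_0$. On this set, the Hilbert distance to $\Sigma_b^*$ attains its maximum at the image of another limit point. Strict contraction forces that maximum to be zero. By scale invariance the set is $\{\Sigma_b^*\}$. ∎

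**Lemma C.4.** *If $0<b<b_c$, then every $V_U$ is the range of a fixed point.*

*Proof.* The case $U=\mathbb R\mathbf 1_B$ is done. Otherwise let $E\neq0$ be the projection onto $U\cap\mathbf 1_B^\perp$, and let $P_U$ be the projection onto $V_U$.

Consider PSD matrices $X=X_{00}+E\otimes\Delta$ with $X\succeq b^2Q$ and $\operatorname{tr}X\le n(2+b^2)$. They form a compact convex subset of $\mathcal X$. By (2), it is preserved by $X\mapsto\Phi(X)+\varepsilon P_U$ for $0<\varepsilon\le1$. A fixed point $X_\varepsilon$ of this map has $\Delta_\varepsilon\ne0$. Pairing its equation with $\Theta$ gives
$$1\ge\rho\,\kappa(X_\varepsilon)\,\big\langle(1+2t\|\Delta_\varepsilon\|)^{-1}\big\rangle_{X_\varepsilon}.$$

Any limit point $\bar\Sigma$ as $\varepsilon\to0$ is a fixed point of $\Phi$. If it were collapsed, it would equal $\Sigma_b^*$, and the display would give $\chi(b)\le1$, a contradiction. So $\bar\Sigma_{11}=E\otimes\bar\Delta\ne0$, and Lemma C.1(a) shows that $\bar\Sigma$ has range $V_U$. ∎

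An input has $U=\mathbb R\mathbf 1_B$ exactly when its samples are identical. Lemmas C.1, C.3 and C.4 therefore prove the convergence statements of Theorem 3.3.

## Appendix D. Backward Dynamics

### D.1 Proof of Proposition 3.1

Let $\Sigma$ have rank $k\in[3,n-1]$, and write $h=Fz$ with $z\sim\mathcal N(0,I_k)$. For $y\in\mathbb R^n$, the function $\psi(z)=y^T\phi(u(Fz))$ is homogeneous of degree zero. We have $\mathbb E|z|^{-2}=1/(k-2)$, and the sphere $S^{k-1}$ has spectral gap $k-1$. Therefore
$$y^T\,\mathbb E[J\Sigma J^T]\,y=\mathbb E|\nabla\psi|^2\ge\frac{k-1}{k-2}\operatorname{Var}\psi .$$
With $\mu=\mathbb E\phi(u)$, it follows for either padding that

$$T_\Sigma\{\Sigma\}\succeq\frac{n-2}{n-3}\big(\Phi(\Sigma)-\mathcal C\{\mu\mu^T\}\big).\tag{4}$$

Under either hypothesis of the proposition, $\mu$ is a multiple of $\mathbf 1$ at every layer. With cyclic shifts this gives $\mathcal C\{\mu\mu^T\}=0$. Now iterate (4). ∎

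### D.2 Proof of Theorem 3.3, Parts 1 and 3

Part 3 follows from (1) and Lemma C.3. For $b=0$ we have $\mu=0$, so part 1 follows from (4).

For $0\ne y\in V$, the term $\delta=0$ gives $y^TT_\Sigma\{G\}y\ge\frac n9\mathbb E\big[|P_hy|^2/|h|^2\big]>0$. By compactness and Lemma B.2,

$$T_l\{G\}\succeq cG.\tag{5}$$

This holds uniformly in the input, and also for all $\phi$ sufficiently $C^1$-close to $u+b$.

Let $0<b<b_c$. If the orbit is collapsed, then $T_l\{\Theta\}=\rho\kappa_l\Theta$ and $\rho\kappa_l\to\chi(b)>1$, so gradients explode.

Otherwise $\Sigma^l\to\bar\Sigma$, which has range $V_U$, and $\Gamma=\bar\Sigma_{11}\neq0$. The matrix $\bar\Sigma$ is block diagonal, so we may choose an eigenbasis adapted to $V_0\oplus V_1$. By sign symmetry, $\mathbb E\,J\Gamma J^T$ is diagonal in this basis. Its $j$th entry is
$$n\Gamma_{jj}\,\mathbb E\Big[\frac1{|h|^2}-\frac{2h_j^2}{|h|^4}\Big]+n\,\mathbb E\,\frac{h_j^2\;h^T\Gamma h}{|h|^6}.$$
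The first term vanishes on $V_0$. On $V_1$ it equals $\mathbb E\,u_j^2$, by Gaussian integration by parts. The second term is positive on all of $V_U$.

The fixed point equation gives $\mathcal C\{(\mathbb E\,uu^T)_{11}\}=\Gamma$, and we have $\mathcal C\{P_U\}\succeq P_U/9$. Hence $T_{\bar\Sigma}\{\Gamma\}\succeq\Gamma+2c'P_U$ for some $c'>0$. So $\Gamma'=\Gamma+c'P_U$ satisfies $T_{\bar\Sigma}\{\Gamma'\}\succeq\Gamma'+c'P_U$.

The operators $T_l$ preserve matrices supported on $V_U$ and converge to $T_{\bar\Sigma}$. Thus $T_l\{\Gamma'\}\succeq(1+c)\Gamma'$ for all large $l$. Together with (5) for the earlier layers, this proves part 1. ∎

### D.3 Proof of Theorem 3.5

Condition on the first $l\ge1$ layers. Then $h=h^{l+1}_\alpha$ has covariance $FF^T$, where $F$ has columns $GS_\delta x^l_{\alpha'}/\sqrt{9N_l}$.

Every channel satisfies $|x^l_{\alpha'}-\phi(0)\mathbf 1|\le\sqrt n\operatorname{Lip}\phi$. So $F=F_0+F_1$, with $F_0F_0^T=\phi(0)^2Q$ and $\|F_1\|\le\sqrt n\operatorname{Lip}\phi$. By Lemma B.1(d), the fourth singular value of $F$ is at least $(\vartheta-1)\sqrt n\operatorname{Lip}\phi$. Inequality (1) gives

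$$(\operatorname{Lip}\phi)^2\,\mathbb E\frac n{|h|^2}\le\frac1{2(\vartheta-1)^2}.\tag{6}$$

Let a dot denote the derivative along a fixed perturbation of $x^1$. The pair $(h,\dot h)$ is conditionally a centered Gaussian. Tilting its law by $e^{-t|h|^2}$ can only decrease its covariance, so
$$\mathbb E\big[|\dot h|^2e^{-t|h|^2}\big]\le\mathbb E|\dot h|^2\;\mathbb E\,e^{-t|h|^2}.$$
Integrating over $t$ gives $\mathbb E\big[|\dot h|^2/|h|^2\big]\le\mathbb E|\dot h|^2\,\mathbb E|h|^{-2}$.

We also have $|\dot x_\alpha^{l+1}|^2\le n(\operatorname{Lip}\phi)^2|\dot h|^2/|h|^2$ and $\mathbb E|\dot h|^2\le N_l^{-1}\sum_{\alpha'}|\dot x^l_{\alpha'}|^2$. So each layer multiplies the expected mean square of $\dot x$ by at most the right side of (6). Sum over an orthonormal basis of the $nN_1$ perturbations. ∎

## Appendix E. Dynamics at the Critical Point

The critical fixed point has neutral directions, so linear stability does not settle its behavior. We compute the quadratic terms in those directions and show that they are strictly damping. That property survives a small nonlinearity.

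### E.1 Linear Activation

Let $b=b_c$ and $\Sigma^*=\Sigma^*_{b_c}$, so that $\kappa(\Sigma^*)=1/\rho$. The rank of $\Sigma^*$ is $m^2-1\ge8$, so Lemma B.2 applies. Write $T_*=T_{\Sigma^*}$, and evaluate $D\Phi$, $R_t$ and $\langle\cdot\rangle$ at $\Sigma^*$.

For symmetric $Z$ on $V$, let $Z^{(p)}$ be the $B\times B$ block of $Z_{11}$ at the pixel pair $(p,p)$. Set
$$\mathsf a(Z)=\sum_pw_pZ^{(p)}.$$
This is an order-preserving map onto the symmetric matrices on $\mathbf 1_B^\perp$, and $\mathsf a(a\otimes\operatorname{diag}w)=a$.

**Lemma E.1.** *We have $\mathsf a\circ D\Phi=\mathsf a\circ T_*=\mathsf a$, and both operators have spectral radius less than 1 on $\ker\mathsf a$. Hence $\mathsf a$ has unique linear right inverses $\iota,\jmath$ with $D\Phi\circ\iota=\iota$ and $T_*\circ\jmath=\jmath$. There are $c_1,c_2>0$ such that, with*
$$\mathcal B(a,e)=c_1\operatorname{tr}(a)\,e+\tfrac{c_2}2(ae+ea),$$
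*the following hold for $a\succeq0$ as $s\downarrow0$:*
$$\mathsf a\big(\Phi(\Sigma^*+s\,\iota a)\big)=sa-s^2\mathcal B(a,a)+O(s^3),$$
$$\mathsf a\big(T_{\Sigma^*+s\,\iota a}\{\jmath e\}\big)=e-s\,\mathcal B(a,e)+O(s^2).$$

*Proof.* **The operator $T_*$.** Since $h\in V_0$, the operator $T_*$ respects blocks and acts on the $11$ block as $\mathcal A/\rho$. Lemma B.1(a) handles that block and gives $\jmath e=e\otimes\operatorname{diag}w$.

If $\Lambda\ne0$ and $\Lambda_{11}=0$, then $\Lambda h\neq0$ almost surely, so $\|P_h\Lambda P_h\|<\|\Lambda\|$. Hence $\|T_*\{\Lambda\}\|<\rho\kappa(\Sigma^*)\|\Lambda\|=\|\Lambda\|$.

**The operator $D\Phi$.** Differentiating (2) gives
$$D\Phi\{Z\}=\rho^{-1}\mathcal C\big\{\big\langle R_tZR_t-t\operatorname{tr}(R_tZ)\,\Sigma^*R_t\big\rangle\big\}.$$
As $R_t$ is the identity on $V_1$, this operator is block triangular. On the $11$ block it is $\mathcal A/\rho$. On the $01$ block it is $Z_{01}\mapsto\rho^{-1}\mathcal C\{\langle R_t\rangle Z_{01}\}$. This is a strict contraction, because $0\prec\langle R_t\rangle\prec I$ on $V_0$.

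For the $00$ block, put
$$\ell(Z)=-D\log\kappa\{Z\}=\langle t\operatorname{tr}R_tZ\rangle,\qquad\mathcal M\{Z\}=D\Phi\{Z\}+\ell(Z)\Sigma^*.$$
Homogeneity gives $D\Phi\{\Sigma^*\}=0$ and $\mathcal M\{\Sigma^*\}=\Sigma^*$. By the fixed point equation,
$$\mathcal M\{H\}=\ell(H)\,b^2Q+\rho^{-1}\mathcal C\big\{\big\langle R_tHR_t+\big(\ell(H)-t\operatorname{tr}R_tH\big)\Sigma^*R_t\big\rangle\big\}.$$
For $0\ne H\succeq0$, the function $t\operatorname{tr}R_tH$ is strictly increasing, while the nonzero eigenvalues of $\Sigma^*R_t$ are strictly decreasing. Chebyshev's association inequality therefore gives

$$\mathcal M\{H\}\succeq c(H)\,\Sigma^*,\qquad c(H)>0.\tag{7}$$

So on symmetric matrices on $V_0$, the map $\mathcal M$ sends nonzero PSD matrices into the interior of the PSD cone. By the Perron–Frobenius theorem for cones, its eigenvalue 1 is algebraically simple and strictly dominant. The corresponding left eigenvector $\omega$ is positive, and we normalize it by $\omega(\Sigma^*)=1$. The operator $D\Phi$ kills $\Sigma^*$ and agrees with $\mathcal M$ modulo $\Sigma^*$. It therefore has spectral radius below 1 on the $00$ block.

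**The constant $c_1$.** By triangularity, $\iota a=a\otimes\operatorname{diag}w+Z_0$ with $Z_0$ supported on $V_0$. The formula for $\mathcal M$ shows that the $00$ block of $\mathcal M\{a\otimes\operatorname{diag}w\}$ is $\operatorname{tr}(a)H_0$, for a fixed matrix $H_0$. By (7), $H_0\succeq c\Sigma^*$. The $00$ block of the equation $D\Phi\{\iota a\}=\iota a$ reads
$$\operatorname{tr}(a)H_0+\mathcal M\{Z_0\}-\ell(\iota a)\Sigma^*=Z_0.$$
Applying $\omega$ gives $\ell(\iota a)=c_1\operatorname{tr}a$, where $c_1=\omega(H_0)>0$.

**The expansions.** The matrix $\Sigma=\Sigma^*+s\,\iota a$ is block diagonal, with $11$ block $\Delta=sa\otimes\operatorname{diag}w$. It is PSD for small $s$, and $\rho\kappa(\Sigma)=1-sc_1\operatorname{tr}a+O(s^2)$. By (2),
$$\mathsf a(\Phi(\Sigma))=\rho\kappa(\Sigma)\,\mathsf a\big(\Delta-2\langle t\rangle\Delta^2\big)+O(s^3).$$
This is the first expansion, with $c_2=2\langle t\rangle\sum_pw_p^3$.

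For $\Lambda=\jmath e$, expand $P_h\Lambda P_h$. The vectors $P_0h$ and $P_1h$ are independent, and $n\mathbb E|h|^{-4}=\kappa\langle t\rangle$. We obtain
$$(\mathbb E\,J\Lambda J^T)_{11}=\kappa(\Sigma)\big(\Lambda-\langle t\rangle(\Delta\Lambda+\Lambda\Delta)\big)+O(s^2),$$
which gives the second expansion. Both remainders are controlled by $\mathbb E|P_0h|^{-6}<\infty$. ∎

### E.2 The Critical Curve

Set
$$\phi_{\gamma,b}(u)=\frac{f(\gamma(u+b))}{\gamma f'(0)},\qquad\phi_{0,b}(u)=u+b.$$
This family is continuous in $(\gamma,b)$ with values in $C^6[-\sqrt n,\sqrt n]$. Multiplying $\phi$ by a nonzero constant only rescales the $h^l$ with $l\ge2$. It therefore suffices to prove Theorem 3.4 for $\phi_{\gamma,b}$, with $\beta=\gamma b$.

The map $\Phi$ preserves collapsed matrices. By Lemma E.1 and the implicit function theorem, it has a collapsed fixed point $\Sigma^*(\gamma,b)$ with range $V_0$, depending continuously on $(\gamma,b)$ near $(0,b_c)$.

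For $h\in V_0$, the vector $u$ has a common value $u_p$ at pixel $p$. Moreover $P_1\phi(u)=0$ and $P_1J=\sqrt n\,|h|^{-1}\operatorname{diag}(\phi'(u))P_1$. In the interpolation formula for $(D\Phi\{Z\})_{11}$, all terms with an undifferentiated factor $P_1\phi(u)$ therefore vanish. At $\Sigma^*(\gamma,b)$ this gives
$$(D\Phi\{Z\})^{(p)}=(T_*\{Z\})^{(p)}=\sum_qA_{pq}Y_qZ^{(q)},\qquad Y_q=\mathbb E\,\frac{n\,\phi'(u_q)^2}{|h|^2}.$$

The Perron root of $A\operatorname{diag}Y$ is continuous in $(\gamma,b)$ and equals $\chi(b)$ at $\gamma=0$. By Lemma C.2 and the intermediate value theorem, it equals 1 at some $b(\gamma)$, with $b(\gamma)\to b_c$. Define $\beta_c(\gamma)=\gamma b(\gamma)$.

From now on $b=b(\gamma)$. Redefine $\mathsf a$ using the unit left Perron vector of $A\operatorname{diag}Y$, which tends to $w$. Then $\mathsf a\circ D\Phi=\mathsf a\circ T_*=\mathsf a$ still holds exactly.

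By continuity, there are $\theta<1$ and two norms, independent of small $\gamma$, in which $D\Phi$ and $T_*$ respectively contract $\ker\mathsf a$ by the factor $\theta$. We write both norms as $|\cdot|$. The maps $\iota,\jmath$ and all Taylor coefficients converge to those of Lemma E.1. Below, $\varepsilon$ denotes a quantity tending to 0 with $\gamma$, and all other constants are uniform in small $\gamma$.

### E.3 Forward Convergence

Write $\Sigma-\Sigma^*=Z=\iota a+z$, where $a=\mathsf a(\Sigma)\succeq0$ and $z\in\ker\mathsf a$. Let $|a|$ be the operator norm, and put $d=c_1\operatorname{tr}a+c_2|a|$. With primes denoting the next layer, Taylor's formula gives

$$a'=a-\mathcal B(a,a)+O\big(\varepsilon|a|^2+|z|\,\|Z\|+|a|^3\big),\qquad|z'|\le\theta|z|+C\|Z\|^2.\tag{8}$$

For small $a\succeq0$ we have $|a-\mathcal B(a,a)|=(1-d)|a|$. Let $\mathcal V=|a|+\nu|z|$, with $\nu\in(0,1)$. Then
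$$\mathcal V'\le\big(1-d+C(\varepsilon+\nu+|a|)|a|\big)|a|+\big(\theta+C\|Z\|/\nu\big)\nu|z| .$$

Fix $\xi\in(0,1)$ with $(1+\xi)/(1-\xi)\le1+\eta$. Choose $\nu$ small, then $\mathcal V_0$ small, then $\gamma_0$ small. For $\mathcal V\le\mathcal V_0$, the two brackets are then at most $1-(1-\xi)d$ and $(1+\theta)/2$, and $d\le(1-\theta)/2$. It follows that

$$\mathcal V'\le\big(1-(1-\xi)d\big)\mathcal V,\qquad\mathcal V'\le\mathcal V-c\mathcal V^2.\tag{9}$$

At $\gamma=0$, every orbit enters $\{\mathcal V<\mathcal V_0\}$, by Lemma C.3. Entering at a given layer is an open condition on the input and the parameters, and the set of input matrices $K^0$ is compact. After decreasing $\gamma_0$, every orbit therefore enters this set within a bounded number of layers. Now (9) and (8) give

$$\mathcal V_l\le C/l,\qquad|z_l|\le C/l^2.\tag{10}$$

In particular $\|\Sigma^l-\Sigma^*\|\le C/l$.

For $l$ beyond the entry time, we claim that

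$$\sum_{j=l}^{L-1}d_j\le\frac{\log(L/l)}{1-\xi}+C.\tag{11}$$

Let $k$ be the last index in $[l,L]$ with $\mathcal V_k\ge1/L$, or $k=l$ if there is none. If $k>l$, then (9) and (10) give $(1-\xi)\sum_{j=l}^{k-1}d_j\le\log(\mathcal V_l/\mathcal V_k)\le\log(CL/l)$. The term $d_k$ is bounded, and each later term is at most $C/L$. This proves (11).

### E.4 Gradients

Write $\Lambda=\jmath e+y$ with $y\in\ker\mathsf a$, and likewise $T_l\{\Lambda\}=\jmath e'+y'$. Lemma E.1 and (10) give
$$e'=e-\mathcal B(a_l,e)+O\big((\varepsilon|a_l|+l^{-2})\|e\|+|y|/l\big),\qquad|y'|\le\theta|y|+C(\|e\|+|y|)/l.$$

The map $e\mapsto e-\mathcal B(a_l,e)$ is self-adjoint, with spectrum in $[1-d_l,\,1-c_1\operatorname{tr}a_l]$. Decrease $\gamma_0$ until the coefficient $O(\varepsilon|a_l|)$ is at most $\min(\xi d_l,\,c_1\operatorname{tr}a_l)$. Put $\theta'=(1+\theta)/2$. For some $C_0$ and all $l$ beyond a fixed $l_1$, we then have
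$$\Big(1-(1+\xi)d_l-\frac{C_0}{l^2}\Big)\|e\|-\frac{C_0|y|}l\;\le\;\|e'\|\;\le\;\Big(1+\frac{C_0}{l^2}\Big)\|e\|+\frac{C_0|y|}l,$$
$$|y'|\le\theta'|y|+C_0\|e\|/l.$$

Define $W_l^\pm=\|e_l\|\pm C_1|y_l|/l$ with $C_1=2C_0/(1-\theta')$, so that $C_0+C_1\theta'=C_1(1+\theta')/2$. After increasing $l_1$, the inequalities above yield
$$W^+_{l+1}\le(1+C/l^2)\,W_l^+,\qquad W^-_{l+1}\ge\big(1-(1+\xi)d_l-C/l^2\big)W^-_l .$$

Start at a layer $l\ge l_1$. The first inequality bounds every later $\|e\|$ by $C\|\Lambda\|$. The recursion for $y$ then gives the same bound for $|y|$. Thus $g_{l,L}\le C$.

For the lower bound, start from $\Lambda=\jmath e$ with $\|e\|=1$. The second inequality, the bound $d_j\le C/j$, and (11) give
$$\|e_L\|\ge W_L^-\ge c\exp\Big(-(1+\xi)\sum_{j=l}^{L-1}d_j\Big)\ge c\,(l/L)^{1+\eta}.$$
We have $-CG\preceq\Lambda\preceq CG$, and the maps $T_j$ and $\mathsf a$ preserve order. Since $\mathsf a$ sees only the $11$ block, $\|e_L\|\le Cg^\perp_{l,L}$.

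By (1) and (5), the layers before $l_1$ change both bounds only by constant factors. This proves Theorem 3.4. The case $\gamma=0$ is part 2 of Theorem 3.3. ∎

## Appendix F. ReLU

We prove Theorem 3.6. Let $\phi(u)=(u+\beta)_+$ and $\beta_1=6m/\sqrt{m-2}$.

**Lemma F.1.** *If $m\ge28$ and $\beta=0$, then every collapsed fixed point satisfies $\rho\kappa(\Sigma)>2$.*

*Proof.* We may compute with a single image, so that $n=m^2$. Put $\tau=\operatorname{tr}\Sigma$, $s=\operatorname{tr}\Sigma^2/\tau^2$ and $X=|h|^2/\tau$. We show that the fluctuation of $X$ gives a gain when $s$ is large, and that centering gives a gain when $s$ is small.

We have $\mathbb EX=1$, $\mathbb E(X-1)^2=2s$ and $\mathbb E(X-1)^3\le8s$. By Cauchy–Schwarz,
$$\mathbb E\frac1X-1=\mathbb E\frac{(X-1)^2}X\ge\frac{(2s)^2}{\mathbb E\,X(X-1)^2}\ge\frac{2s}5 .$$

Next let $q_p=\Sigma_{pp}/\tau$. Regressing $h$ on $h_p$ gives $\mathbb E\big[|h_p|\,|h|^2\big]\le2\tau\,\mathbb E|h_p|$. Jensen's inequality under the weight $|h_p|$ then gives
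$$\mathbb E\frac{|h_p|}{|h|}\ge\frac{\mathbb E|h_p|}{\sqrt{2\tau}}=\sqrt{q_p/\pi}.$$
By Jensen's inequality again, $\sum_p\sqrt{q_p}\ge(\sum_pq_p^2)^{-1/2}\ge s^{-1/2}$. So $\mathbb E|u|_1\ge\sqrt{n/(\pi s)}$.

Let $K=\mathbb E\,u_+u_+^T$, which has trace $n/2$. Since $u$ is centered, $|u_+|_1=|u|_1/2$. Each pixel survives at least four of the nine shifts. Therefore
$$\tau=\operatorname{tr}\mathcal A\{K\}-\frac1{9n}\sum_\delta\mathbb E(\mathbf 1^TS_\delta u_+)^2\le\frac n2-\frac1n\Big(\frac29\,\mathbb E|u|_1\Big)^2\le\frac n2\Big(1-\frac8{81\pi ns}\Big).$$
As $\kappa=(n/\tau)\,\mathbb E[1/X]$, we obtain
$$\frac\kappa2\ge\Big(1+\frac{2s}5\Big)\Big(1+\frac8{81\pi ns}\Big)\ge\Big(1+\frac4{m\sqrt{405\pi}}\Big)^2\ge\Big(1+\frac{0.112}m\Big)^2.$$

Finally, $\sqrt\rho\ge1-3.29/(m+1)^2$. The product $(1+0.112/m)\big(1-3.29/(m+1)^2\big)$ exceeds 1 exactly when $0.112(m+1)^2>3.29(m+0.112)$. This holds for $m\ge28$. ∎

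*Proof of Theorem 3.6.* We use the following theorem of Browder (1960). If $\mathcal Y$ is a compact convex subset of a Euclidean space and $F:[0,\beta_1]\times\mathcal Y\to\mathcal Y$ is continuous, then $\{(\beta,Y):F(\beta,Y)=Y\}$ has a connected component whose projection is all of $[0,\beta_1]$.

Let $\mathcal Y$ consist of the matrices $\mathcal C\{K\}$, where $K\succeq0$ is supported on $\mathbf 1_B\otimes\mathbb R^\Omega$ and $n/2\le\operatorname{tr}K\le n(1+\beta_1^2)$. This is a compact convex subset of $\mathcal X$. The map $\Phi$ preserves it and is jointly continuous in $(\beta,\Sigma)$. We obtain a connected set $\mathcal S$ of pairs $(\beta,\Sigma)$, with $\Sigma$ a collapsed fixed point, that meets both $\beta=0$ and $\beta=\beta_1$.

For $\beta>0$, no coordinate $u_j$ has an atom at $-\beta$. Indeed, the quadratic form $nh_j^2-\beta^2|h|^2$ does not vanish identically on the range of $\Sigma$. The argument of Lemma B.2 then shows that $T_\Sigma$, and hence the gradient rate, is continuous on $\mathcal S\cap\{\beta>0\}$.

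The proof of (6) applies equally when the empirical average over channels is replaced by an expectation. So by (1), the rate is at most $1/2$ at $\beta=\beta_1$.

For $\beta>0$, the symmetry $h\mapsto-h$ gives $\mathbb E\big[n|h|^{-2}\phi'(u_p)^2\big]\ge\kappa(\Sigma)/2$ at every pixel. Hence $T_\Sigma\{\Theta\}\succeq\frac12\rho\kappa(\Sigma)\Theta$, and the rate is at least $\rho\kappa(\Sigma)/2$. By Lemma F.1 and compactness, there is $\zeta>0$ such that this bound exceeds $1+\zeta$ at all points of $\mathcal S$ with $\beta$ small enough.

The function $\min(\text{rate},\,1+\zeta)$ thus extends continuously to all of $\mathcal S$, with value $1+\zeta$ at $\beta=0$. Since $\mathcal S$ is connected, this function takes the value 1 at some point with $0<\beta<\beta_1$. ∎
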